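\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\operatorname{\mathbf E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbf R}
\newcommand{\Z}{\mathbf Z}
\newcommand{\M}{\mathcal M}
\newcommand{\Mh}{\widehat{\mathcal M}}
\newcommand{\HH}{\mathcal H}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\II}{\mathrm{II}}

\title{Sharp sample complexity for regression on known and unknown manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression of bandlimited and heat-kernel-smooth functions from $n$ uniform random samples on a closed manifold of dimension $m\ge2$. McRae, Romberg and Davenport obtained squared error $O(\sigma^2p/n)$, where $p$ is the effective dimension at bandwidth $\Omega$, provided that $n\gtrsim p\log p$ and the manifold is known. We first show that, for large bandwidth, $n\ge(1+\epsilon)p$ samples suffice, with the exact Weyl constant in $p$. This threshold is optimal. We then answer their question about manifold-agnostic estimation. For an unknown submanifold with $C^r$ bounds, $r\ge3$, the same number of samples suffices. The additional squared error is $\Omega^2n^{-2(r+1)/m+o(1)}$, and we prove a matching lower bound. Hence the parametric rate is attainable without knowledge of the manifold if $m<2r+2$, and unattainable if $m>2r+2$.
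\end{abstract}

\section{Introduction}
When data lie on a low-dimensional manifold, one expects the cost of regression to depend on the manifold and not on the space around it. McRae, Romberg and Davenport \cite{MRD} made this precise for very smooth functions. On an $m$-dimensional manifold $\M$ of volume $V$, the functions with frequencies at most $\Omega$ form a space of dimension asymptotic to
\begin{equation}\label{eq:p}
p=p(\Omega)=c_mV\Omega^m,\qquad c_m=(2\pi)^{-m}\,|\{x\in\R^m:|x|\le1\}|.
\end{equation}
Their main regression theorem, applied to $\M$, gives squared error $O(\sigma^2p/n)$ once $n\gtrsim p\log p$. They argue that the logarithm is necessary, and they ask whether similar bounds hold for estimators that do not know $\M$.

The flat torus illustrates where the logarithm comes from and why it might be avoidable. If $n$ is a fixed multiple of $p$, the sample has holes about $(\log p)^{1/m}$ wavelengths wide. A bandlimited function concentrated in such a hole is barely observed. However, the error due to noise depends on the \emph{sum} of the reciprocal eigenvalues of the Gram matrix. One expects a hole of width $L$ to contribute $e^{O(L)}$ to this sum, while such holes occur with frequency $e^{-cL^m}$. For $m\ge2$ these contributions are summable. A proof must also handle degenerate configurations other than holes, and it must do so just above the critical sampling density.

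Our first contribution is such a proof, on every closed manifold of dimension $m\ge2$. For each $\epsilon>0$ and all sufficiently large $\Omega$, Theorem~\ref{thm:bl} shows that
\[
n\ge(1+\epsilon)p\quad\Longrightarrow\quad\|\hat f-f^*\|^2\lesssim\frac pn\sigma^2
\]
uniformly over $\Omega$-bandlimited $f^*$, of any magnitude. With $(1-\epsilon)p$ samples no finite bound is possible. Theorem~\ref{thm:heat} gives the corresponding result for the heat kernel. These improve \cite[Theorems 3 and 4]{MRD}.

Our second contribution concerns an unknown $\M\subset\R^D$ whose embedding satisfies $C^r$ bounds, $r\ge3$. Under the same condition $n\ge(1+\epsilon)p$, Theorem~\ref{thm:unknown} gives
\[
\|\hat f-f^*\|^2\lesssim\frac pn\sigma^2+\Omega^2n^{-2(r+1)/m+\eta}\|f^*\|^2
\]
for any $\eta>0$, with no dependence on $D$. Theorem~\ref{thm:lower} shows that the second term is necessary up to the factor $n^\eta$, even without noise.

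Sections~\ref{sec:frame} and~\ref{sec:related} fix notation and discuss earlier work. Section~\ref{sec:main} states the results, and the appendices contain the proofs. The main technical steps are a bound on the trace of the inverse Gram matrix (Theorem~\ref{thm:gram}) and a bias correction for an estimated Riemannian metric (Lemma~\ref{lem:debias}).

\section{Framework and notation}\label{sec:frame}
\subsection{Kernel regression and the Gram matrix}
Let $\mu$ be a probability measure, and let $\|f\|$ be the $L_2(\mu)$ norm. For matrices and operators, $\|\cdot\|$ is the operator norm. The following model is used throughout.

\begin{assumption}
The points $X_1,\dots,X_n$ are i.i.d.\ with law $\mu$, and $Y_i=f^*(X_i)+\xi_i$. The $\xi_i$ are i.i.d., centered, of variance $\sigma^2$, and independent of the points.
\end{assumption}

We write $P_nf=\frac1n\sum_if(X_i)$, and $\E_\xi$ for expectation over the noise only. Let $k(x,y)=\sum_{\ell\ge1}t_\ell v_\ell(x)v_\ell(y)$ be a Mercer kernel, with $t_\ell$ nonincreasing and $v_\ell$ orthonormal in $L_2(\mu)$. Let $\HH$ be its reproducing kernel Hilbert space (RKHS). The kernel estimate is
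\[
\hat f=\operatorname*{arg\,min}_{f\in\HH}\ \frac1n\sum_{i=1}^n(Y_i-f(X_i))^2+\alpha\|f\|_\HH^2,
\]
where $\alpha=0$ means the limit $\alpha\downarrow0$. It has the form $\hat f=\A Y$ for a linear map $\A:\R^n\to L_2(\mu)$.

The \emph{Gram matrix} of a space with $L_2(\mu)$-orthonormal basis $v_1,\dots,v_q$ is $G=P_nZZ^\top$, where $Z=(v_1,\dots,v_q)^\top$. If $G$ is invertible, least squares over this space satisfies, for every $f^*$ in the space,
\begin{equation}\label{eq:ls}
\hat f-f^*=\A\xi,\qquad\E_\xi\|\A\xi\|^2=\frac{\sigma^2}n\tr G^{-1},\qquad\|\A\|^2=\frac1n\|G^{-1}\|.
\end{equation}

\subsection{Spectral decomposition of a manifold}
Let $(\M,g)$ be a smooth, closed, connected Riemannian manifold of dimension $m\ge2$, and let $d\mu=dV/V$. Let $\lambda_\ell\ge0$ be the eigenvalues of the Laplacian, with eigenfunctions $u_\ell$ orthonormal for $dV$. The bandlimited space is $\HH_\Omega=\operatorname{span}\{u_\ell:\lambda_\ell\le\Omega^2\}$, and $P_\Omega$ is the orthogonal projection onto it. By Weyl's law, $\dim\HH_\Omega/p(\Omega)\to1$ as $\Omega\to\infty$. The heat kernel $\sum_\ell e^{-\lambda_\ell t/2}u_\ell(x)u_\ell(y)$ has RKHS $\HH^{\rm h}_t$. The quantity called $p$ in \cite{MRD} is $3\sqrt m$ times \eqref{eq:p}.

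We also use measurable metrics $\gamma$ comparable to $g$. Their Laplacians $\Delta_\gamma$ are defined by their Dirichlet forms, and $\HH_\Omega(\gamma)$ is defined as above. Its elements are continuous by the De Giorgi--Nash theorem.

\subsection{Embedded manifolds}
For an integer $r\ge3$, let $\mathfrak M_r(A)$ be the class of smooth, closed, connected $m$-dimensional submanifolds of $\R^D$ with volume at most $A$, reach at least $1/A$, and second fundamental form satisfying $|\nabla^j\II|\le A$ for $0\le j\le r-2$. Every smooth, closed, connected submanifold belongs to such a class.

We use some standard consequences of these bounds (see, e.g., \cite{Federer,AL}), with constants $c,C$ depending only on $m,r,A$. The curvature is bounded, and the volume and injectivity radius are at least $c$. In the ambient ball of radius $c$ about any $x\in\M$, the manifold is a graph over $T_x\M$ with $C^r$ norm at most $C$.

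\section{Related work}\label{sec:related}
\subsection{Manifold learning}
A $C^r$ submanifold can be estimated in Hausdorff distance at rate $n^{-r/m}$, up to logarithms \cite{AL}. Its metric can be estimated at the same rate \cite{AC,ABL}. Our Lemma~\ref{lem:pilot} is a version of these results that retains the first-order error term. A bound of this size on the metric leads to an additional squared regression error $n^{-2r/m+o(1)}$. We improve this by the factor $\Omega^2n^{-2/m}$.

Eigenpairs of weighted Laplacians are studied in \cite{GLV,CD}, where the rates are governed by an unknown sampling density. Negative-norm estimates and debiasing, both of which we use, appear in that literature. Here the density is uniform and the bandwidth may be of order $n^{1/m}$.

\subsection{Manifold regression and kernels}
Manifold-agnostic estimators attain nonparametric rates for functions of finite smoothness \cite{BL,GBT}. Regression with a known heat kernel is analyzed further in \cite{XS}. A graph approximation that uses additional unlabeled points is treated in \cite{XJS}, and \cite{HHS} proves Sobolev-type risk bounds for a data-driven kernel. We know of no earlier result that determines when the rate of \cite{MRD} is attainable on an unknown manifold.

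\subsection{General kernel regression and random sampling}
The condition $n\gtrsim p\log p$ comes from matrix concentration \cite{CDL,HKZ,MRD}. It also appears in sampling inequalities for random points in Euclidean space and on spheres \cite{BG,FHJU}. In a general RKHS it cannot be removed for i.i.d.\ points, although it can be removed for specially selected points; see the survey \cite{KU}. Necessary density conditions on manifolds are given in \cite{OP}.

Two earlier ways of avoiding the logarithm are close to ours. Mourtada \cite{Mourtada} bounds $\tr G^{-1}$ for $n\gtrsim p$ under a small-ball condition, and we use the same leave-one-out identity for leverage scores. Bandlimited functions can concentrate on sets of measure about $1/p$, so they satisfy no uniform small-ball condition. Krieg and Sonnleitner \cite{KS} show that random points are optimal for certain Sobolev approximation problems, because an average of the hole sizes matters rather than their maximum. Their result concerns orders of convergence, and a logarithm remains in the Hilbert space case. On tori, the error \eqref{eq:ls} has been studied through approximations to the spectrum of $G$ \cite{NCV}.

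\section{Main theoretical results}\label{sec:main}
\subsection{Dimensionality in RKHS regression}
We begin with an elementary fixed-design form of \cite[Theorem 1]{MRD} that does not require $G$ to be well conditioned.

\begin{theorem}\label{thm:rkhs}
Suppose that $t_q>0$, that the Gram matrix $G$ of $v_1,\dots,v_q$ is invertible, and that $P_nf^2\le\beta\|f\|_\HH^2$ for all $f\in\HH$ orthogonal to $v_1,\dots,v_q$. Then for all $\alpha\ge0$ and $f^*\in\HH$,
\[
\|\hat f-f^*\|\le\Big(\|G^{-1}\|^{1/2}(\sqrt\alpha+\sqrt\beta)+\sqrt{t_{q+1}}\Big)\|f^*\|_\HH+\|\A\xi\|.
\]
If $\alpha>0$ and $\alpha\ge\beta$, then
\[
\E_\xi\|\A\xi\|^2\le\frac{3\sigma^2}n\Big(\tr G^{-1}+\frac1\alpha\sum_{\ell>q}t_\ell\Big),\qquad
\|\A\|^2\le\frac3n\max\Big\{\|G^{-1}\|,\frac{t_{q+1}}\alpha\Big\}.
\]
\end{theorem}

The sample size in \cite{MRD} is chosen so that $\|G^{-1}\|\le2$ and $\beta=2t_{q+1}$. Theorem~\ref{thm:rkhs} shows that the variance needs only $\tr G^{-1}\lesssim q$. A moderately large $\|G^{-1}\|$ can be offset by eigenvalue decay.

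\subsection{Manifold function estimation}
Fix $\epsilon,\delta\in(0,1)$. In this subsection, $C_0$ and $C$ are sufficiently large constants depending only on $m$ and $\epsilon$.

\begin{assumption}\label{as:geo}
The sectional curvatures of $\M$ are at most $\rho^{-2}$ in absolute value, its injectivity radius is at least $\rho$, and
\[
\Omega\rho\ge\Lambda:=\exp\big(C_0\log^{1/m}(3+p/\delta)\big).
\]
\end{assumption}

Since $m\ge2$, this holds on every fixed manifold for all large $\Omega$, even if $\delta$ is a negative power of $p$. Some hypothesis beyond curvature is needed. On a flat torus of very small volume, the constant eigenfunction has $u_0^2=1/V$, which violates \cite[Lemma 1 and Theorem 2]{MRD} as stated. We do not use those two results.

\begin{theorem}\label{thm:gram}
Suppose Assumption~\ref{as:geo} holds and $n\ge(1+\epsilon)p$. With probability at least $1-\delta$, the Gram matrix of $\HH_\Omega$ is invertible and
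\[
\tr G^{-1}\le Cp,\qquad\|G^{-1}\|\le\Lambda.
\]
The same holds for $\HH_\Omega(\gamma)$, with $\mu$ unchanged, for any fixed measurable metric with $(1-\Lambda^{-1})g\le\gamma\le(1+\Lambda^{-1})g$.
\end{theorem}

The first consequence concerns bandlimited functions.

\begin{theorem}\label{thm:bl}
Suppose Assumption~\ref{as:geo} holds and $n\ge(1+\epsilon)p$. With probability at least $1-\delta$ over the sample points, least squares over $\HH_\Omega$ satisfies
\[
\E_\xi\sup_{f^*\in\HH_\Omega}\|\hat f-f^*\|^2\le C\frac pn\sigma^2.
\]
\end{theorem}

The threshold is optimal. If $n\le(1-\epsilon)p$ and $\Omega$ is large, then $n<\dim\HH_\Omega$. A nonzero bandlimited function then vanishes at every sample point, so every estimator has infinite worst-case error. Theorem~\ref{thm:bl} also shows that the coupon-collector argument in \cite[Section 4.2]{MRD} does not force $p\log p$ samples for this error bound.

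For the heat kernel we obtain the same threshold.

\begin{theorem}\label{thm:heat}
Suppose Assumption~\ref{as:geo} holds, $n\ge(1+\epsilon)p$, and $\Omega^2t\ge C_0\log p$. Let $\hat f$ be the heat kernel estimate with $\alpha=e^{-\Omega^2t/2}/(pV)$. With probability at least $1-\delta$ over the sample points, for all $f^*\in\HH_t^{\rm h}$,
\[
\|\hat f-f^*\|\le\sqrt{\frac{e^{-\Omega^2t/2}}V}\,\|f^*\|_{\HH_t^{\rm h}}+\|\A\xi\|,
\qquad\E_\xi\|\A\xi\|^2\le C\frac pn\sigma^2.
\]
\end{theorem}

For fixed $t$, the condition on $\Omega^2t$ holds for all large $\Omega$. Both theorems need only finite noise variance. If the noise is sub-exponential, as in \cite{MRD}, then in both theorems we also have, with conditional probability at least $1-\delta$,
\begin{equation}\label{eq:tail}
\|\A\xi\|\le C\,\frac{\sigma\sqrt p+\|\xi_1\|_{\psi_1}\,p^{2/5}}{\sqrt n}.
\end{equation}
Unlike the leading constants in \cite{MRD}, ours are not numerically explicit.

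\subsection{Function estimation on an unknown manifold}
Now the estimator receives only the pairs $(X_i,Y_i)\in\R^D\times\R$. It returns a function on $\R^D$, and its error is measured on $\M$.

\begin{theorem}\label{thm:unknown}
Let $m\ge2$, $r\ge3$, $A>0$ and $\epsilon,\delta,\eta\in(0,1)$. There are a number $\Omega_0$ depending only on these parameters, and an estimator using only these parameters, $\Omega$ and the data, with the following property. Let $\M\in\mathfrak M_r(A)$, $\Omega\ge\Omega_0$, $n\ge(1+\epsilon)p$ and $f^*\in L_2(\mu)$. With probability at least $1-\delta$ over the sample points,
\[
\E_\xi\|\hat f-f^*\|^2\le C\frac pn\sigma^2+p^\eta\|f^*-P_\Omega f^*\|^2+\Omega^2n^{-2(r+1)/m+\eta}\|f^*\|^2,
\]
where $C$ depends only on $m$ and $\epsilon$.
\end{theorem}

The middle term vanishes for bandlimited $f^*$. For $f^*\in\HH_t^{\rm h}$ and $\Omega^2t\ge C_0\log p$, apply the theorem with a slightly larger bandwidth and a smaller $\epsilon$. The middle term is then at most $V^{-1}e^{-\Omega^2t/2}\|f^*\|^2_{\HH_t^{\rm h}}$, as in Theorem~\ref{thm:heat}. The last term cannot be avoided.

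\begin{theorem}\label{thm:lower}
Let $m\ge2$, $r\ge3$ and $D\ge4m-2$. There are $A_0,n_0,c>0$, depending only on $m$ and $r$, such that the following holds for $A\ge A_0$, $n\ge n_0$ and $1\le\Omega\le n^{2/m}$. For every estimator there are $\M\in\mathfrak M_r(A)$ and $f^*\in\HH_\Omega$ with $\|f^*\|\le1$ such that
\[
\mathbf P\Big(\|\hat f-f^*\|^2\ge c\,\Omega^2n^{-2(r+1)/m}\Big)\ge\frac13.
\]
This holds for every noise distribution, including $\xi_i=0$.
\end{theorem}

For Gaussian noise with $\sigma^2\Omega^m\le n$, the usual parametric lower bound also applies. So for $\Omega\ge\Omega_0$ and $n\ge(1+\epsilon)c_mA\Omega^m$, the minimax squared error (in probability) over the class in Theorem~\ref{thm:lower} is
\[
\frac{\sigma^2\Omega^m}n+\Omega^2n^{-2(r+1)/m},
\]
up to constants and a factor $n^\eta$ in the second term. Fix $\sigma>0$. If $m<2r+2$, the second term is negligible at every bandwidth, and the bound of \cite{MRD} holds without knowledge of $\M$. For instance, $C^3$ bounds suffice for $2\le m\le7$. If $m>2r+2$, the rate $1/n$ is unattainable even at fixed bandwidth.

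We do not decide whether the exact rate $1/n$ holds when $m=2r+2$. The guarantee of Theorem~\ref{thm:unknown} is for each fixed $f^*$, and we make no claim that its estimator is computationally efficient.

\section*{Broader Impact}
This work is theoretical. Its guarantees concern the average error under uniform sampling. Near the threshold, predictions inside the largest gaps of the sample can be much less reliable than this average suggests.

\begin{thebibliography}{99}\small
\bibitem{MRD} A. McRae, J. Romberg, M. Davenport. Sample complexity and effective dimension for regression on manifolds. \emph{NeurIPS}, 2020. arXiv:2006.07642.
\bibitem{Federer} H. Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.}, 1959.
\bibitem{AL} E. Aamari, C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. \emph{Ann. Statist.}, 2019.
\bibitem{AC} E. Arias-Castro, P. A. Chau. Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting. \emph{Inf. Inference}, 2023.
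\bibitem{ABL} E. Aamari, C. Berenfeld, C. Levrard. Optimal reach estimation and metric learning. \emph{Ann. Statist.}, 2023.
\bibitem{GLV} N. Garc\'ia Trillos, C. Li, R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace--Beltrami operators on manifolds. arXiv:2506.00171.
\bibitem{CD} Y. Chaubet, V. Divol. Minimax spectral estimation of weighted Laplace operators. arXiv:2511.22694.
\bibitem{BL} P. Bickel, B. Li. Local polynomial regression on unknown manifolds. \emph{IMS Lecture Notes Monogr. Ser.}, 2007.
\bibitem{GBT} A. Green, S. Balakrishnan, R. Tibshirani. Minimax optimal regression over Sobolev spaces via Laplacian eigenmaps on neighborhood graphs. arXiv:2111.07394.
\bibitem{XS} W. Xia, L. Shi. Spectral algorithms on manifolds through diffusion. arXiv:2403.03669.
\bibitem{XJS} W. Xia, J. Jiang, L. Shi. Diffusion-based semi-supervised spectral algorithm for regression on manifolds. arXiv:2410.14539.
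\bibitem{HHS} J. Harlim, D. Huang, J. Song. Diffusion maps kernel ridge regression. arXiv:2608.09623.
\bibitem{CDL} A. Cohen, M. Davenport, D. Leviatan. On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.}, 2013.
\bibitem{HKZ} D. Hsu, S. Kakade, T. Zhang. Random design analysis of ridge regression. \emph{Found. Comput. Math.}, 2014.
\bibitem{BG} R. Bass, K. Gr\"ochenig. Relevant sampling of band-limited functions. \emph{Illinois J. Math.}, 2013.
\bibitem{FHJU} F. Filbir, R. Hielscher, T. Jahn, T. Ullrich. Marcinkiewicz--Zygmund inequalities for scattered and random data on the $q$-sphere. arXiv:2303.00045.
\bibitem{KU} D. Krieg, M. Ullrich. Approximation of functions: optimal sampling and complexity. arXiv:2602.02066.
\bibitem{OP} J. Ortega-Cerd\`a, B. Pridhnani. Beurling--Landau's density on compact manifolds. \emph{J. Funct. Anal.}, 2012.
\bibitem{Mourtada} J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Ann. Statist.}, 2022.
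\bibitem{KS} D. Krieg, M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. arXiv:2009.11275.
\bibitem{NCV} A. Nordio, C.-F. Chiasserini, E. Viterbo. Signal reconstruction in multidimensional sensor fields. \emph{Int. Zurich Seminar on Communications}, 2008.
\bibitem{Kov} O. Kovrijkine. Some results related to the Logvinenko--Sereda theorem. \emph{Proc. Amer. Math. Soc.}, 2001.
\bibitem{HT} H. Helms, J. Thomas. Truncation error of sampling-theorem expansions. \emph{Proc. IRE}, 1962.
\bibitem{JL} D. Jerison, G. Lebeau. Nodal sets of sums of eigenfunctions. In \emph{Harmonic Analysis and Partial Differential Equations}, Univ. Chicago Press, 1999.
\bibitem{GT} D. Gilbarg, N. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem{Adamczak} R. Adamczak. A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. \emph{Electron. J. Probab.}, 2008.
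\bibitem{DK} C. Davis, W. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.}, 1970.
\bibitem{Spivak} M. Spivak. \emph{A Comprehensive Introduction to Differential Geometry}, vol.~5. Publish or Perish, 1999.
\end{thebibliography}

\appendix
\section{Proof of the general RKHS result (Theorem \ref{thm:rkhs})}
Auxiliary notation is local to each appendix. Write $f=f_1+f_2$, where $f_1$ is the projection onto $\operatorname{span}\{v_1,\dots,v_q\}$. Let $T$ and $\Sigma$ be the operators on $\HH$ with quadratic forms $\|f\|^2$ and $P_nf^2$.

We have $\hat f-f^*=\A\xi-b$, where $b=\alpha(\Sigma+\alpha)^{-1}f^*$. For $\alpha=0$, $b$ is the projection of $f^*$ onto $\ker\Sigma$. In both cases $\|b\|_\HH\le\|f^*\|_\HH$ and $P_nb^2\le\alpha\|f^*\|_\HH^2$. Hence
\[
\|b_1\|\le\|G^{-1}\|^{1/2}(P_nb_1^2)^{1/2}\le\|G^{-1}\|^{1/2}(\sqrt\alpha+\sqrt\beta)\|f^*\|_\HH,\qquad\|b_2\|\le\sqrt{t_{q+1}}\|f^*\|_\HH.
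\]
This proves the first claim.

The trace and norm of $n\A\A^*$ are bounded by those of $T^{1/2}(\Sigma+\alpha)^{-1}T^{1/2}$, because $\Sigma(\Sigma+\alpha)^{-2}\preceq(\Sigma+\alpha)^{-1}$. If $\alpha\ge\beta$, then
\[
P_nf_1^2+\alpha\|f_2\|_\HH^2\le2P_nf^2+3\alpha\|f_2\|_\HH^2\le3\langle(\Sigma+\alpha)f,f\rangle_\HH.
\]
Inverting this inequality gives $T^{1/2}(\Sigma+\alpha)^{-1}T^{1/2}\preceq3\big(G^{-1}\oplus\operatorname{diag}(t_\ell/\alpha)_{\ell>q}\big)$, which proves the other claims. \qed

\section{Proof of the Gram matrix bounds (Theorem \ref{thm:gram})}
Here $c,C>0$ depend only on $m$ and $\epsilon$, and not on $C_0$. We repeatedly use McDiarmid's inequality: if a function of $N$ independent variables changes by at most $b$ when one variable changes, then each of its one-sided deviations of size $u$ from the mean has probability at most $e^{-2u^2/(Nb^2)}$.

Rescale the metric so that $\Omega=1$. Then $\rho\ge\Lambda$, and volume comparison gives
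\begin{equation}\label{eq:plarge}
p\ge c\rho^m\ge c\Lambda^2.
\end{equation}
Put $R=\sqrt\Lambda$. Choose a maximal $R/2$-separated set $\{y_j\}\subset\M$, and use $g$-normal coordinates on each $B(y_j,3R)$. By the Rauch and volume comparison theorems, these charts have overlap at most $C$. In each of them, $g$ and $\gamma$ differ from the Euclidean metric by at most $C/R$.

Define $\theta$ by $(1+2\theta)^{m+2}=1+\epsilon$, and put $\eta=\theta/(4e\sqrt m)$. Let $Q_{z,L}=z+[-L/2,L/2)^m$. Let $\Pi_L$ be the space of real trigonometric polynomials with frequencies $\omega\in(2\pi/L)\Z^m$, $|\omega|\le1+2\theta$. Set
\[
d_L=\dim\Pi_L\sim c_m(1+2\theta)^mL^m,\qquad N_L=\lceil(1+\theta)d_L\rceil.
\]
We call $x_1,\dots,x_{N_L}\in Q_{z,L}$ \emph{norming} if $\|\phi\|_\infty^2\le e^{\eta L}\sum_i\phi(x_i)^2$ for all $\phi\in\Pi_L$.

The proof uses three lemmas.

\begin{lemma}\label{lem:torus}
For large $L$, $N_L$ independent uniform points in $Q_{z,L}$ are norming with probability at least $1-e^{-cL^m}$.
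\end{lemma}

\begin{lemma}\label{lem:window}
Let $L$ be large, and let $x_1,\dots,x_{N_L}\in Q_{z,L}$ be norming. Every real $F\in L_2(\R^m)$ with Fourier support in $\{|\omega|\le1+\theta\}$ satisfies
\[
\int_{Q_{z,1}}F^2\le e^L\sum_iF(x_i)^2+e^{-\eta L}F^\sharp(z)^2,\qquad F^\sharp(z)^2:=\int\frac{F(y)^2\,dy}{(1+|y-z|)^{2m}}.
\]
\end{lemma}

\begin{lemma}\label{lem:flat}
Let $f\in\HH_1(\gamma)$ with $\int f^2dV=1$. Then $\|f\|_\infty\le C$. Moreover, there are real $F_j\in L_2(\R^m)$ with Fourier support in $\{|\omega|\le1+\theta\}$ such that, reading $f$ in chart $j$,
\[
\sum_j\int F_j^2\le C,\qquad\sum_j\ \sum_{z\in\Z^m,\,|z|\le3R/4}\ \sup_{Q_{z,1}}|f-F_j|^2\le CR^{-c}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:gram}]
First take $n=n_0:=\lceil(1+\epsilon)p\rceil$. We choose a large integer $L_0$, then a large constant $C_1$, and finally $C_0$. Put $L_1=\lceil C_1\log^{1/m}(3+p/\delta)\rceil$. By the choice of $C_0$, we may assume that $R$ exceeds any fixed power of $e^{L_1}$.

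\emph{Local scales.} A \emph{site} is a pair $s=(j,z)$ with $z\in\Z^m$ and $|z|\le2R/3$. There are at most $Cp$ sites, and their unit cubes cover $\M$. For an integer $L\in[L_0,L_1]$, call $s$ \emph{$L$-good} if the cube $Q_{z,L}$ in chart $j$ contains at least $N_L$ sample points and the first $N_L$ of them are norming.

The expected number of points in this cube is at least $(1-C/R)(1+\epsilon)c_mL^m\ge(1+\theta)N_L$. Given which indices fall in the cube, the joint density of the first $N_L$ points is at most $(1+C/R)^{N_L}\le2$ times the uniform density. The Chernoff bound and Lemma~\ref{lem:torus} therefore give
\[
\mathbf P(s\text{ is not $L$-good})\le e^{-cL^m}.
\]
For large $C_1$, all sites are $L_1$-good with probability at least $1-\delta/4$.

Let $L(s)$ be the smallest good scale, or $L_1$ if there is none, and let $W=\sum_se^{2L(s)}$. Since $m\ge2$,
\[
\E W\le Cp\Big(e^{2L_0}+\sum_{L>L_0}e^{2L-c(L-1)^m}\Big)\le Cp.
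\]
Moving one point affects at most $CL_1^m$ sites. By McDiarmid's inequality and \eqref{eq:plarge},
\[
\mathbf P(W>\E W+p)\le\exp(-cpe^{-5L_1})\le\delta/4.
\]
From now on, assume that all sites are $L_1$-good and that $W\le Cp$. Let $I(s)$ be the set of indices of the norming points at scale $L(s)$.

\emph{A weighted sampling inequality.} Let $f$ and $F_j$ be as in Lemma~\ref{lem:flat}. Note that $\sum_{j,z}F_j^\sharp(z)^2\le C$. At each site, replace $f$ by $F_j$, apply Lemma~\ref{lem:window}, and then replace $F_j(X_i)$ by $f(X_i)$. In the last step each unit cube is used by at most $CL_1^m$ sites, with at most $CL_1^m$ points per site. We obtain
\[
1\le C\sum_se^{L(s)}\sum_{i\in I(s)}f(X_i)^2+C\big(e^{-\eta L_0}+e^{L_1}L_1^{2m}R^{-c}\big),
\]
where $C$ does not depend on $L_0$ or $C_1$. Our choices make the last term at most $1/2$. Put $w_i=\sum_{s:\,i\in I(s)}e^{L(s)}$ and $Z_i=Z(X_i)$. Since $V\ge cn$, the inequality says that
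\begin{equation}\label{eq:weighted}
I\preceq\frac Cn\sum_iw_iZ_iZ_i^\top.
\end{equation}
Thus $\|G^{-1}\|\le C\max_iw_i\le CL_1^me^{L_1}\le\Lambda/4$. Each leverage score $Z_i^\top G^{-1}Z_i/n$ is at most $1$. Taking the trace of \eqref{eq:weighted} against $G^{-1}$ gives
\[
\tr G^{-1}\le C\sum_iw_i=C\sum_sN_{L(s)}e^{L(s)}\le CW\le Cp.
\]

\emph{Larger samples.} For $n\ge n_0$, form $\lfloor n/n_0\rfloor$ disjoint blocks of size $n_0$. Each block fails the preceding bounds with probability at most $\delta/2$. By Markov's inequality, at least half of them satisfy the bounds with probability at least $1-\delta$. Then $G$ dominates one quarter of the average of their Gram matrices. The theorem follows because $\tr G^{-1}$ and $\|G^{-1}\|$ are convex and decreasing in $G$.
\end{proof}

\subsection{Proofs of key lemmas}
We need a classical consequence of the two-constants theorem. Estimates of this type underlie the Logvinenko--Sereda theorem; compare \cite{Kov}.

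\begin{lemma}\label{lem:small}
For $a\in(0,1)$ there is $\vartheta=\vartheta(m,a)\in(0,1]$ with the following property. Let $\phi$ be a trigonometric polynomial with frequencies of length at most $b$, and suppose $|\phi|\le1$ on $\R^m$. If $|\phi|\le\tau\le1$ on a fraction at least $a$ of a cube of side $l$, then $|\phi|\le e^{bl}\tau^\vartheta$ on that cube.
\end{lemma}
\begin{proof}
Fix $x$ in the cube. By polar coordinates, there are a unit vector $v$ and a set $E\subset[0,\sqrt m\,l]$ of length at least $cal$ on which $H(u)=\phi(x+uv)$ satisfies $|H|\le\tau$. Apply Poisson's inequality to the bounded analytic functions $e^{\pm ibz}H(z)$ in the two half-planes. For nonreal $z$ with $|z|=l$, it gives
\[
\log|H(z)|\le bl+\frac{\log\tau}\pi\int_E\frac{|\operatorname{Im}z|}{|z-u|^2}\,du\le bl+ca\frac{|\operatorname{Im}z|}l\log\tau.
\]
Average over the circle and use subharmonicity of $\log|H|$.
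\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:torus}]
Regard the cube as a torus, and write $d=d_L$ and $N=N_L$. In this proof, let $Z(x)$ be the vector of values of an orthonormal basis of $\Pi_L$, divided by $\sqrt d$. Then $|Z(x)|=1$ by translation invariance, and $ZZ^\top$ has mean $I/d$. Put $S_j=\sum_{i\le j}Z(x_i)Z(x_i)^\top$. It suffices to show that $\lambda_{\min}(S_N)\ge e^{-\eta L}$.

We expose the points in two rounds, as in sprinkling arguments from percolation. The first round has $N'=\lceil(1+\theta/2)d\rceil$ points. Let $\kappa\in(0,1)$ be a constant to be chosen at the end.

\emph{The first round leaves few small eigenvalues.} Set
\[
\lambda=e^{-\kappa L},\qquad B=\lambda(S_{N'}+\lambda)^{-1},\qquad\psi(x)=Z(x)^\top BZ(x).
\]
Then $0\le\psi\le1$, and $\psi$ has frequencies of length at most $4$. By translation invariance, $\E\psi(x)=\E\tr B/d$ for every $x$. We claim that this number is at most $\kappa$ for large $L$.

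Suppose it exceeds $\kappa$. Let $\vartheta=\vartheta(m,\theta/12)$, fix an integer $K>8/(\kappa\vartheta)$, and divide the torus into $K^m$ equal cubes. The average of $\psi$ over such a cube is $\tr(BM)$ for a fixed matrix $0\preceq M\preceq K^mI/d$. Replacing one point changes $B$ by at most $2$ in trace norm. By McDiarmid's inequality, all these averages exceed $\kappa/2$ with probability tending to $1$.

Now let $x$ be an additional uniform point. By the Sherman--Morrison formula, $\psi(x)/(\lambda+\psi(x))$ is its ridge leverage score among the $N'+1$ points. These scores are exchangeable and sum to at most $d$, so
\[
\E\frac\lambda{\lambda+\psi(x)}\ge1-\frac d{N'+1}\ge\frac\theta3.
\]
Hence $\{\psi\le6\lambda/\theta\}$ has expected relative measure at least $\theta/6$. With probability at least $\theta/12$, its relative measure is at least $\theta/12$ in the torus, and therefore in one of the cubes. For large $L$, some configuration has both this property and the preceding one. Lemma~\ref{lem:small} then gives
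\[
\kappa/2\le e^{4L/K}(6e^{-\kappa L}/\theta)^\vartheta.
\]
The right side tends to $0$, which proves the claim.

By McDiarmid's inequality again, $\tr B\le2\kappa d$ with probability at least $1-e^{-c\kappa^2d}$. On this event, $S_{N'}$ has at most $4\kappa d$ eigenvalues below $e^{-\kappa L}$. The nondecreasing sequence $\Phi_j=\log\det(S_j+e^{-\eta L}I)$ then satisfies, for large $L$,
\begin{equation}\label{eq:budget}
\Phi_N-\Phi_{N'}\le d\log(N+1)+\kappa Ld+4\kappa\eta Ld\le6\kappa Ld.
\end{equation}

\emph{The second round removes them.} Condition on the first $j$ points, and suppose $\lambda_{\min}(S_j)<e^{-\eta L}$. Let $a$ be a corresponding unit eigenvector, and let $\phi=a^\top Z$. Then $\|\phi\|_\infty^2\ge1/d$. Put $\zeta=\eta\,\vartheta(m,1/2)/32$, and take a cube of side $\zeta L$ containing a maximum point of $|\phi|$. On at least half of this cube, $|\phi|>e^{-\eta L/8}\|\phi\|_\infty$. Otherwise Lemma~\ref{lem:small} would give $1\le e^{2\zeta L-4\zeta L}$. So, with conditional probability at least $\pi_0=\zeta^m/2$,
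\[
\Phi_{j+1}-\Phi_j\ge\log\Big(1+\tfrac12e^{\eta L}\phi(x_{j+1})^2\Big)\ge\tfrac34\eta L-\log(2d)\ge\tfrac12\eta L.
\]
Call step $j$ successful if either $\lambda_{\min}(S_j)\ge e^{-\eta L}$ or $\Phi_{j+1}-\Phi_j\ge\eta L/2$. Each step succeeds with conditional probability at least $\pi_0$, and there are $N-N'\ge\theta d/3$ steps. With probability at least $1-e^{-cd}$, at least $\pi_0\theta d/6$ steps succeed. If $\lambda_{\min}(S_N)<e^{-\eta L}$, all successes are of the second kind, and so $\Phi_N-\Phi_{N'}\ge\pi_0\theta\eta Ld/12$. This contradicts \eqref{eq:budget} for $\kappa=\pi_0\theta\eta/100$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:window}]
We may take $z=0$. Since $F$ equals its convolution with a fixed Schwartz function, Cauchy--Schwarz gives
\begin{equation}\label{eq:growth}
|F(y)|+|\nabla F(y)|\le C(1+|y|)^mF^\sharp(0).
\end{equation}
We use a power of the sinc function as a window, as in \cite{HT}. Let $\nu=\lfloor2\eta L\rfloor$ and
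\[
w(y)=\prod_{i=1}^m\Big(\frac{\sin(2ey_i/L)}{2ey_i/L}\Big)^\nu.
\]
Its Fourier support lies in $\{|\omega|\le\theta\}$. For large $L$, we have $w\ge1/2$ on $Q_{0,1}$. For $x\in Q_{0,L}$ and $0\ne l\in\Z^m$, we have $|w(x+Ll)|\le e^{-\nu}|l|_\infty^{-\nu}$.

By Poisson summation, $\phi(x)=\sum_l(wF)(x+Ll)$ belongs to $\Pi_L$. By \eqref{eq:growth}, $|\phi-wF|\le CL^me^{-\nu}F^\sharp(0)$ on $Q_{0,L}$. Apply the norming inequality to $\phi$ and use $|w|\le1$ to get
\[
\sup_{Q_{0,1}}F^2\le Ce^{\eta L}\Big(\sum_iF(x_i)^2+L^{3m}e^{-4\eta L}F^\sharp(0)^2\Big).
\]
This implies the claim for large $L$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:flat}]
In chart $j$, take a cutoff $0\le\chi_j\le1$ that equals $1$ on $B(0,R)$, is supported in $B(0,2R)$, and has $|\nabla\chi_j|\le2/R$. Let $\Delta_0$ be the Euclidean Laplacian, and let $P_>$ be the Fourier projection onto $\{|\omega|>1+\theta\}$. Define $F_j=(I-P_>)(\chi_jf)$. Bounded overlap gives $\sum_j\int F_j^2\le C$.

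For $v\in\HH_1(\gamma)$ and $w\in H^1(\R^m)$,
\[
\int\nabla(\chi_jv)\cdot\nabla w=\int\nabla v\cdot\nabla(\chi_jw)+\int\nabla\chi_j\cdot(v\nabla w-w\nabla v).
\]
Compare the first term on the right with the weak definition of $\Delta_\gamma v$, tested against $\chi_jw$. This gives
\[
\|\Delta_0(\chi_jv)-\chi_j\Delta_\gamma v\|_{H^{-1}}^2\le CR^{-2}\int_{B(y_j,2R)}\big(v^2+|\nabla v|^2+(\Delta_\gamma v)^2\big).
\]
Let $\mathcal N(v)^2=\sum_j\int|P_>(\chi_jv)|^2$. Applying $\Delta_0^{-1}P_>$ and summing over the charts yields
\[
\mathcal N(v)\le(1+\theta)^{-2}\mathcal N(\Delta_\gamma v)+CR^{-1}\|v\|_{L_2(dV_\gamma)}.
\]
The operator $\Delta_\gamma$ maps the $L_2(dV_\gamma)$ unit ball of $\HH_1(\gamma)$ into itself. Taking the supremum over this ball shows that $\mathcal N(f)\le C/R$.

To obtain pointwise bounds, we use harmonic extension, as in \cite{JL}. Expand $f=\sum a_\ell u_\ell$ in eigenfunctions of $\Delta_\gamma$, and let $U(x,s)=\sum a_\ell\cosh(\sqrt{\lambda_\ell}\,s)u_\ell(x)$. In each chart, $U$ is a weak solution of a uniformly elliptic equation in divergence form. The De Giorgi--Nash estimate \cite[Theorem 8.24]{GT} gives $b=b(m)\in(0,1)$ such that
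\[
\|f\|_{C^b(Q_{z,1})}^2\le C\int_{Q_{z,3}\times(-1,1)}U^2.
\]
The right sides sum to at most $C$ over $j$ and $z$. In particular, $\|f\|_\infty\le C$. The squared $C^b$ norms of the $F_j$ also sum to at most $C$, by \eqref{eq:growth}. Finally, on a unit cube and for $0<l<1$,
\[
\|\phi\|_\infty\le C\big(l^{-m/2}\|\phi\|_{L_2}+l^b\|\phi\|_{C^b}\big).
\]
Take $\phi=f-F_j$ and $l=R^{-1/m}$. The sum of the squares is at most $C(R^{-1}+R^{-2b/m})$.
\end{proof}

\section{Proof of manifold regression results (Theorems \ref{thm:bl} and \ref{thm:heat})}
Theorem~\ref{thm:bl} follows from Theorem~\ref{thm:gram} and \eqref{eq:ls}.

\begin{proof}[Proof of Theorem \ref{thm:heat}]
Let $(1+\theta)^{m+1}=1+\epsilon$, $\Omega'=(1+\theta)\Omega$ and $q=\dim\HH_{\Omega'}$. Then $n\ge(1+\theta)p(\Omega')$. After increasing $C_0$, Theorem~\ref{thm:gram} gives $\tr G^{-1}\le Cp$ and $\|G^{-1}\|\le\Lambda$ for $\HH_{\Omega'}$.

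Rescaling the bound $\|f\|_\infty\le C$ of Lemma~\ref{lem:flat} gives $\sum_{\lambda_\ell\le\omega^2}u_\ell(x)^2\le C\omega^m$ for every $\omega\ge\Omega$. Therefore
\[
\beta:=\sup_x\sum_{\lambda_\ell>\Omega'^2}e^{-\lambda_\ell t/2}u_\ell(x)^2
\le C\Omega^m\sum_{j\ge1}(j+1)^{m/2}e^{-j\Omega'^2t/2}
\le Cp^2e^{-\theta\Omega^2t}\alpha\le\alpha.
\]
By Cauchy--Schwarz, this $\beta$ is admissible in Theorem~\ref{thm:rkhs}. Integrating over $x$ gives $\sum_{\ell>q}t_\ell\le\beta\le\alpha$, and the variance bound follows. The bias coefficient is at most $3\sqrt{\Lambda\alpha}$, which is at most $\sqrt{p\alpha}$ by \eqref{eq:plarge}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:tail}]
Let $a_i$ be the columns of $\A$. Applied to $\sum_i\xi_ia_i$, \cite[Theorem 4]{Adamczak} states that, with probability at least $1-\delta$,
\[
\|\A\xi\|\le2\E_\xi\|\A\xi\|+C\sigma\|\A\|\sqrt{\log(4/\delta)}+C\Big\|\max_i|\xi_i|\|a_i\|\Big\|_{\psi_1}\log(4/\delta).
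\]
In both theorems, $\sum_i\|a_i\|^2\le Cp/n$ and $\|\A\|^2\le3\Lambda/n\le C\sqrt p/n$. Hence $(\sum_i\|a_i\|^j)^{1/j}\le Cp^{3/8}/\sqrt n$ for $j\ge4$. Bounding the $j$th moment of the maximum by the sum of the $j$th moments shows that its $\psi_1$ norm is at most $C\|\xi_1\|_{\psi_1}p^{3/8}/\sqrt n$. Finally, $\log(4/\delta)\le C\log^mp$ by \eqref{eq:plarge} and the definition of $\Lambda$.
\end{proof}

\section{Proof of the upper bound on unknown manifolds (Theorem \ref{thm:unknown})}
Constants may now depend on $m,r,A,\epsilon,\eta$, but not on $D$. Matrices carry the Frobenius inner product and norm. Choose $\theta=\theta(m,\epsilon)\in(0,1/4)$ with $(1-2\theta)(1+\epsilon)\ge(1+\theta)^{m+1}$. Put $h=(C_2\log n/n)^{1/m}$ for a large constant $C_2$. By increasing $\Omega_0$, we may assume that $\Omega\ge1$ and that $h$ is small.

Split the sample into two parts of size $\lfloor\theta n\rfloor$ and a remainder. The estimator has three steps. It returns $0$ wherever a step is undefined.
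\begin{enumerate}
\item Let $\mathcal X$ be the set of points in the first part. Fix in advance a sequence that is dense in $\mathfrak M_r(A)$ for the Hausdorff distance. Let $\Mh$ be its first member that lies within $2h$ of $\mathcal X$ and passes within $h^r$ of every point of $\mathcal X$. Write $\hat g$ for its metric, $\widehat\II$ for its second fundamental form, and $\pi$ for the nearest-point projection onto it.
\item For $x\in\M$ and $y=\pi(x)$, let $a(y)$ be the symmetric $D\times D$ matrix of the form
\[
v\mapsto-2\big\langle x-y,\widehat\II_y(\Pi_yv,\Pi_yv)\big\rangle,
\]
where $\Pi_y$ projects onto $T_y\Mh$. This matrix can be computed at each sample point. Partition $\Mh$ into the geodesic Voronoi cells $Q_\nu$ of a maximal $h$-separated set. On each cell, let $\tilde a$ be the average of $a(\pi(X_i))$ over the points of the second part that project into the cell. Let $\tilde g=\hat g+\tilde a$, restricted to tangent vectors.
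\item Fit the remaining pairs $(\pi(X_i),Y_i)$ by least squares over $\HH_{(1+\theta)\Omega}(\tilde g)$, and compose the result with $\pi$.
\end{enumerate}

The first lemma identifies the error in the metric after step 1.

\begin{lemma}\label{lem:pilot}
If $\mathcal X$ is $h$-dense in $\M$, then $\Mh$ exists and $\pi:\M\to\Mh$ is a diffeomorphism. Identifying the two manifolds through $\pi$, we have $|a|\le Ch^r$ and $g=\hat g+a+O(h^{2r-2})$.
\end{lemma}

For a metric $\gamma$, let $\K_\gamma=(I+\Omega^{-2}\Delta_\gamma)^{-1}$. Put $\|f\|_*^2=\|f\|^2+\Omega^{-2}\|\nabla f\|^2$. All metrics below are uniformly comparable, so the choice of metric in these norms affects only constants. The next lemma is a form of the Davis--Kahan argument \cite{DK}.

\begin{lemma}\label{lem:pert}
Suppose $(1-\tau)\gamma\le\gamma'\le(1+\tau)\gamma$ with $\tau\le1/2$, and fix $\theta>0$. Then
\begin{equation}\label{eq:res}
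\|(\K_\gamma-\K_{\gamma'})f\|_*\le C\tau\|f\|.
\end{equation}
Let $P'_>$ be the spectral projection of $\gamma'$ onto frequencies above $(1+\theta)\Omega$. For $f\in\HH_\Omega(\gamma)$, the functions $f_j=(2\K_\gamma)^{-j-1}f\in\HH_\Omega(\gamma)$ satisfy $\|f_j\|\le C\|f\|$ and
\begin{equation}\label{eq:series}
\|P'_>f\|\le C\sum_{j\ge0}(1+\theta)^{-j}\|(\K_\gamma-\K_{\gamma'})f_j\|.
\end{equation}
The last inequality also holds with $\|\cdot\|_*$ on both sides.
\end{lemma}

Inequality \eqref{eq:res} alone gives an error of order $h^r$. The correction in step 2 gains almost a factor $\Omega h$.

\begin{lemma}\label{lem:debias}
Condition on an $h$-dense $\mathcal X$ and on the cell of each point in the second part. Suppose that no cell is empty. Then every fixed $f\in\HH_\Omega(g)$ satisfies
\[
\E\|(\K_g-\K_{\tilde g})f\|^2\le C\Omega^2h^{2r+2-\eta}\|f\|^2.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:unknown}]
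Balls of radius $h/2$ have mass at least $ch^m$. For large $C_2$, a union bound over a net shows that $\mathcal X$ is $h$-dense with probability at least $1-1/n$. Each cell then has mass at least $ch^m$, so no cell is empty with probability at least $1-1/n$.

Apply \eqref{eq:series} with $\gamma=g$, $\gamma'=\tilde g$ and $f=P_\Omega f^*$. The functions $f_j$ do not depend on the second part of the sample. By Lemma~\ref{lem:debias} and the inequalities of Minkowski and Markov, with conditional probability at least $1-\delta/4$,
\[
\|P'_>f\|^2\le C\delta^{-1}\Omega^2h^{2r+2-\eta}\|f^*\|^2.
\]
The function $f-P'_>f$ belongs to the regression space. Its residual is $b=f^*-f+P'_>f$.

Now condition on the first two parts. For fixed $\delta$, we have $\Lambda=p^{o(1)}$, while $\tilde g=g+O(h^r)$ and $n\ge p$. So, for large $\Omega_0$, Theorem~\ref{thm:gram} applies to the third part, with bandwidth $(1+\theta)\Omega$, oversampling factor $1+\theta$ and failure probability $\delta/4$. With probability at least $1-\delta/4$, the mean of $b^2$ over the third part is at most $4\|b\|^2/\delta$. Least squares is an orthogonal projection for the empirical norm, so the fit to $b$ then has squared $L_2$ norm at most $4\Lambda\|b\|^2/\delta$. Together with \eqref{eq:ls}, this gives
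\[
\E_\xi\|\hat f-f^*\|^2\le C(m,\epsilon)\frac pn\sigma^2+\frac{C\Lambda}{\delta^2}\Big(\|f^*-P_\Omega f^*\|^2+\Omega^2h^{2r+2-\eta}\|f^*\|^2\Big).
\]
Since $h^{-\eta}\le n^{\eta/2}$, increasing $\Omega_0$ absorbs $C\Lambda/\delta^2$ and the logarithms into the stated powers of $p$ and $n$. It also ensures that $2/n\le\delta/4$.
\end{proof}

\subsection{Proofs of key lemmas}
\begin{proof}[Proof of Lemma \ref{lem:pilot}]
Any member of the sequence within Hausdorff distance $h^r$ of $\M$ qualifies, so $\Mh$ exists. Its Hausdorff distance from $\M$ is at most $3h$.

Fix $y\in\Mh$, and choose $x\in\M$ within $3h$ of it. A geodesic of length $\sqrt h$ from $x$, with unit initial velocity $v$, ends at $x+\sqrt h\,v+O(h)$. This point is within $3h$ of $\Mh$, and hence within $O(h)$ of $y+T_y\Mh$. So the angle between $T_x\M$ and $T_y\Mh$ is $O(\sqrt h)$. Near $y$, both manifolds are therefore graphs with bounded $C^r$ norms over a disc of radius $c$ in $T_y\Mh$.

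The difference $\psi$ of the two graph functions is $O(h^r)$ at the projections of the nearby points of $\mathcal X$. For any fixed large $K$, these projections are $4h$-dense in the disc of radius $Kh$. Let $P$ be the Taylor polynomial of degree $r-1$ at $0$ of the component of $\psi$ in any unit direction. It is $O(h^r)$ at the same points of that disc. Equivalence of norms on polynomials gives $\|\nabla P\|_\infty\le C(Kh)^{-1}\|P\|_\infty$ there, with $C$ independent of $K$. For large $K$, it follows that $\|P\|_\infty$ is at most twice the maximum of $|P|$ over these points. Thus
\[
|\psi(0)|\le Ch^r,\qquad|d\psi(0)|\le Ch^{r-1}.
\]
Put $u(y)=\psi(0)$. Then $y+u(y)$ is the unique point of $\M$ that projects to $y$, and its tangent space makes an angle $O(h^{r-1})$ with $T_y\Mh$. Hence $\pi$ is a diffeomorphism.

The derivative of $y+u(y)$ in a unit direction $v$ has normal part $O(h^{r-1})$. Its tangential part is $v-S_uv$, where $\langle S_uv,v\rangle=\langle u,\widehat\II(v,v)\rangle$. Taking the squared length proves the formula for $g$.
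\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pert}]
Let $B_\gamma(v,w)=\int\big(vw+\Omega^{-2}\gamma^{-1}(dv,dw)\big)dV_\gamma$. The function $v=\K_\gamma f$ satisfies $B_\gamma(v,w)=\int fw\,dV_\gamma$ and $\|v\|_*\le C\|f\|$. Subtracting the equations for the two metrics gives
\begin{equation}\label{eq:identity}
\begin{split}
B_{\gamma'}\big((\K_\gamma-\K_{\gamma'})f,w\big)={}&\int(v-f)w\,(dV_{\gamma'}-dV_\gamma)\\
&+\Omega^{-2}\int\big(\gamma'^{-1}(dv,dw)\,dV_{\gamma'}-\gamma^{-1}(dv,dw)\,dV_\gamma\big).
\end{split}
\end{equation}
The right side is at most $C\tau\|f\|\|w\|_*$, which proves \eqref{eq:res}.

For $f\in\HH_\Omega(\gamma)$, we have
\[
P'_>f=\K_{\gamma'}P'_>\K_\gamma^{-1}f+P'_>(\K_\gamma-\K_{\gamma'})\K_\gamma^{-1}f.
\]
On $\HH_\Omega(\gamma)$, the operator $\K_\gamma^{-1}$ has norm at most $2$. The operator $\K_{\gamma'}P'_>$ has norm at most $1/(2+2\theta)$. Each bound holds in both the $L_2$ norm and the energy norm of the corresponding metric. Iterating the identity proves \eqref{eq:series} in both norms.
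\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:debias}]
Let $\|f\|=1$, and let $\varphi$ be any function with $\|\varphi\|=1$. Use \eqref{eq:identity} with $\gamma=g$, $\gamma'=\tilde g$ and $w=\K_{\tilde g}\varphi$. By \eqref{eq:res}, replacing $v$ and $w$ on the right by $\hat v=\K_{\hat g}f$ and $\hat w=\K_{\hat g}\varphi$ costs $O(h^{2r})$. Define the $\R\times\R^D$-valued functions
\[
U=(U_0,U_1)=(\hat v-f,\Omega^{-1}\nabla\hat v),\qquad W=(W_0,W_1)=(\hat w,\Omega^{-1}\nabla\hat w),
\]
with gradients taken on $\Mh$, and put $\mathcal B(U,W)=\frac12(U\cdot W)\Pi-U_1W_1^\top$. Expand the inverse metrics and volume forms about $\hat g$, using Lemma~\ref{lem:pilot}. This gives
\begin{equation}\label{eq:linear}
\int\varphi\,(\K_g-\K_{\tilde g})f\,dV_{\tilde g}=\int\langle\tilde a-a,\mathcal B(U,W)\rangle\,dV_{\hat g}+O(h^{2r-2}),
\end{equation}
uniformly in $\varphi$. Since $r\ge3$, the remainder is $O(h^{r+1})$.

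Bochner's formula on $\Mh$ gives $\|\nabla^2v\|\le C(\|\Delta_{\hat g}v\|+\|\nabla v\|)$. Also, $\|\nabla f\|\le C\Omega$, and $\widehat\II$ is bounded. Consequently,
\[
\|U\|+\|W\|\le C,\qquad\|U\|_{H^1}+\|W\|_{H^1}\le C\Omega.
\]
In particular, $\|\mathcal B\|_{L_1}\le C$ and $\|\nabla\mathcal B\|_{L_1}\le C\Omega$. Let $\bar a$ be the $\mu$-average of $a$ on each cell. We split $\tilde a-a=(\bar a-a)+(\tilde a-\bar a)$.

\emph{The deterministic part.} We have $|\bar a-a|\le Ch^r$. Since $dV_g=(1+O(h^r))\,dV_{\hat g}$, its $\hat g$-average on each cell is $O(h^{2r})$. The cells lie in geodesic balls of radius $h$ with bounded overlap. Subtract from $\mathcal B$ its mean on each ball, and apply the $L_1$ Poincar\'e inequality. We get
\[
\Big|\int\langle\bar a-a,\mathcal B\rangle\,dV_{\hat g}\Big|\le Ch^{r+1}\|\nabla\mathcal B\|_{L_1}+Ch^{2r}\|\mathcal B\|_{L_1}\le C\Omega h^{r+1}.
\]

\emph{The random part.} Under our conditioning, the values of $\tilde a-\bar a$ on different cells are independent, centered and bounded by $Ch^r$. The function $U$ is deterministic. Define random linear functionals on $H^1(\Mh;\R^{1+D})$ by
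\[
\ell_\nu(W)=\int_{Q_\nu}\langle\tilde a-\bar a,\mathcal B(U,W)\rangle\,dV_{\hat g}.
\]
Choose $s<\infty$ with $m(1/2-1/s)=1-\eta/2$. H\"older's inequality and the embedding $H^1\subset L_s$, applied to $|W|$, give $\|W\|_{L_2(Q_\nu)}\le Ch^{1-\eta/2}\|W\|_{H^1}$. The dual of $H^1$ is a Hilbert space, so independence gives
\[
\E\Big\|\sum_\nu\ell_\nu\Big\|_{(H^1)'}^2=\sum_\nu\E\|\ell_\nu\|_{(H^1)'}^2\le Ch^{2r+2-\eta}\sum_\nu\|U\|_{L_2(Q_\nu)}^2\le Ch^{2r+2-\eta}.
\]
Take the supremum over $\varphi$ in \eqref{eq:linear} and use $\|W\|_{H^1}\le C\Omega$.
\end{proof}

\section{Proof of the lower bound (Theorem \ref{thm:lower})}
We construct many isometric embeddings of one Riemannian torus, in which small patches slide along themselves. We use the classical fact that $F+w$ and $F-w$ induce the same metric when $w$ is an infinitesimal bending of $F$ \cite[Chapter 12]{Spivak}. Constants depend only on $m$ and $r$.

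\emph{The embeddings.} On $T=(\R/2\pi\Z)^m$, let $\ell$ range over the $2m-1$ linear forms $x_1$ and $x_1\pm x_j$, $2\le j\le m$. The map $F=(e^{i\ell})_\ell$ embeds $T$ in $\mathbf C^{2m-1}\subset\R^D$, with flat metric
\[
g_0=(2m-1)\,dx_1^2+2\sum_{j\ge2}dx_j^2.
\]
For a smooth real function $\psi$, define $w=\big((a_\ell+i\psi)e^{i\ell}\big)_\ell$, where
\[
a_{x_1}=-(2m-1)\,\partial_1\psi,\qquad a_{x_1\pm x_j}=\mp\frac{2m-1}4\,\partial_j\psi.
\]
As quadratic forms,
\[
\langle dF,dw\rangle=\sum_\ell d\ell\,(d\psi+a_\ell\,d\ell)=(2m-1)\,dx_1\,d\psi+\sum_\ell a_\ell\,d\ell^2=0.
\]
Thus $F+w$ induces the metric $g=g_0+|dw|^2$.

Divide $T$ into cubes of side $h=2\pi/\lceil n^{1/m}\rceil$, with centers $z_\nu$. Fix a smooth $\Psi$, supported in $(-1/2,1/2)^m$ and equal to $1$ on $[-1/3,1/3]^m$. For signs $b=(b_\nu)$, take
\[
\psi(x)=h^{r+1}\sum_\nu b_\nu\Psi\big((x-z_\nu)/h\big),\qquad F_b=F+w.
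\]
Then $\|w\|_{C^j}\le Ch^{r-j}$ for $j\le r$. So $F_b$ is bounded in $C^r$ and tends to $F$ in $C^2$, uniformly in $b$. For large $n$ and $A_0$, it is an embedding with $F_b(T)\in\mathfrak M_r(A_0)$. The bumps have disjoint supports, so the metric $g=g_0+O(h^{2r-2})$ does not depend on $b$.

Put $\tau=\arctan h^{r+1}$ and $\kappa=(1+h^{2r+2})^{1/2}$. Where the $\nu$th bump equals $1$, we have $F_b=(1+ib_\nu h^{r+1})F$. Since $\ell(e_1)=1$ for every $\ell$, it follows for small $h$ that
\begin{equation}\label{eq:slide}
F_b(y-b_\nu\tau e_1)=\kappa F(y)\qquad\text{for }y\in Q_\nu:=z_\nu+[-h/4,h/4]^m.
\end{equation}

\emph{The regression function.} Let $q=\lfloor\Omega\rfloor$. Choose $\varphi\in\{0,\pi/2\}$ so that $\cos^2(qy_1+\varphi)$ has average at least $1/2$ over $\bigcup_\nu Q_\nu$. The function $f_0(x)=\sin(qx_1+\varphi)$ belongs to $\HH_{\Omega/\sqrt3}(g_0)$. Let $f$ be its orthogonal projection onto $\HH_\Omega(g)$ in $L_2(dV_g)$. Then $\|f\|\le1$. Lemma~\ref{lem:pert}, with bandwidth $\Omega/\sqrt3$ and $1+\theta=\sqrt3$, gives
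\begin{equation}\label{eq:close}
\|\nabla(f-f_0)\|\le C\Omega h^{2r-2}.
\end{equation}
On $F_b(T)$, we take $f^*=f\circ F_b^{-1}$.

\emph{The testing argument.} Draw $b$ uniformly, and independently draw $x^{(1)},\dots,x^{(n)}$ from the normalized volume measure of $g$. The data are $(F_b(x^{(i)}),f(x^{(i)})+\xi_i)$. Let $b'$ be obtained from $b$ by reversing the signs of all cubes of side $h$ that contain no sample point. Then $b'$ gives the same data, and replacing $b$ by $b'$ preserves the joint law.

Let $E$ be the union of the $Q_\nu$ over the empty cubes, and let $\mathcal L(b)$ be the squared error on $F_b(T)$. By \eqref{eq:slide}, for $y\in E$ the single value $\hat f(\kappa F(y))$ is compared with $f(y+\tau e_1)$ under one sign vector and with $f(y-\tau e_1)$ under the other. Hence
\begin{equation}\label{eq:two}
\mathcal L(b)+\mathcal L(b')\ge c\int_E\big(f(y+\tau e_1)-f(y-\tau e_1)\big)^2dy.
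\end{equation}
Each cube is empty with probability at least $(1-2/n)^n\ge c$. So $\int_E\cos^2(qy_1+\varphi)\,dy$ has mean at least $c$. It changes by at most $C/n$ when one point moves. By McDiarmid's inequality, it is at least $c/2$ with probability at least $2/3$ for large $n$.

We have $f_0(y+\tau e_1)-f_0(y-\tau e_1)=2\sin(q\tau)\cos(qy_1+\varphi)$, and $q\tau\to0$ because $\Omega\le n^{2/m}$. On the event just described, this difference has $L_2(E)$ norm at least $c\Omega\tau$. By \eqref{eq:close}, the corresponding difference for $f-f_0$ has norm at most $C\Omega\tau h^{2r-2}$. The right side of \eqref{eq:two} is therefore at least $c\Omega^2\tau^2$ with probability at least $2/3$.

By symmetry, $\mathcal L(b)\ge c\Omega^2\tau^2/2$ with probability at least $1/3$. The same bound then holds for some fixed $b$. Since $\tau\ge cn^{-(r+1)/m}$, the theorem follows. \qed

\end{document}
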